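# Worst-Case $L_2$ Divergence of Adaptive Variational Inference for Sparse Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Song and Cheng proved that adaptive spike-and-slab variational inference for ReLU networks is nearly minimax in Hellinger distance. Their $L_2$ result sets aside a class of "irregular" networks. We show that this class can carry almost all of the variational posterior.

We use their prior, depth $L\asymp\log n$, and a fixed but sufficiently large input dimension $p$. For every smoothness level we construct true functions in the unit Hölder ball, depending on $n$, for which a posterior draw has squared Hellinger error at most $n^{-1+o(1)}$ and squared $L_2$ error above a prescribed power of $n$. This holds for the Gaussian slab, and for the uniform slab on $[-B,B]$ when $B^L$ is a large enough power of $n$.

For the uniform slab with $B^L=n^{\kappa+o(1)}$, the worst-case exponent of the squared $L_2$ error over bounded teacher networks with $L+4p$ parameters lies between $2\kappa-1-O(1/p)$ and $2\kappa-1$. In large dimension, uniform $L_2$ consistency on this class therefore breaks down at $\kappa=1/2$. The results hold for the global variational optimum and for the exact posterior.

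## 1 Introduction

Spike-and-slab priors let a Bayesian neural network choose its own connections, and variational Bayes (VB) replaces posterior sampling by optimization. Bai, Song and Cheng [1] showed that the combination adapts to an unknown width and sparsity. It attains a nearly minimax Hellinger rate for Hölder smooth functions, and a nearly parametric rate for sparse teacher networks.

For regression, the natural loss is the squared $L_2$ distance. Section 7 of [1] observes that a network can be huge on a set containing no design point. It therefore bounds the posterior mass of networks that are both far from the truth and *regular*, meaning that their error is not concentrated on a tiny set. The mass of the irregular networks is left undetermined. One might expect it to vanish when the truth is bounded and smooth, since an unseen spike seems to cost edges without improving the fit.

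In this paper we show that the spike can save edges. We construct a convex one-hidden-layer teacher with one dense ridge direction. A sparser student builds that direction from the others by an ill-conditioned linear combination. It equals the teacher outside a set of probability $o(1/n)$, and it is enormous on part of that set. Our main technical result is that *every* equally sparse network of the same depth that fits the teacher closely in measure has this spike, whatever its widths and weights.

The sparsity penalty then drives the posterior onto these networks. For depth of order $\log n$ and large fixed dimension, this has two consequences. First, the adaptive procedure of [1] is not uniformly $L_2$ consistent over a Hölder ball, and its error can grow polynomially in $n$. Second, for the uniform slab and very sparse teachers, the crude bound that multiplies the squared Hellinger rate by $B^{2L}$ has the correct exponent up to $O(1/p)$. These are worst-case statements: the true function varies with $n$ inside the class.

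### 1.1 Related work

$L_2$ guarantees for network estimators usually restrict the supremum norm [2], [3] or clip the output [4], [5], [6]. Nguyen, Westerhout and Arbel [6] show that an unclipped posterior mean may fail to exist under Cauchy-type weights, and they leave contraction without clipping open for their shallow priors. We answer the corresponding worst-case question negatively for the deep priors of [1], where the weights may even be bounded. In contrast, Rosa [7] proves $L_2$ contraction without clipping for classes of Gaussian process and series priors.

The need to truncate least squares estimators is classical [8]. An example in [9] inserts an unseen spike to obtain *some* neural least squares solution that is inconsistent in supremum norm. In our example the data and the sparsity budget force the spike, and the $L_2$ error diverges with probability tending to one. We know of no earlier result of this kind for spike-and-slab networks.

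Our construction is related to the non-closedness of network classes [10] and its link to sparse matrix factorization [11]. The proofs borrow three ideas: counting parameters through algebraic dependence [12], reading weights from the kinks of a ReLU network [13], and bounding the variational objective at a concentrated distribution [1], [14].

### 1.2 Notations

Let $\mu$ be the uniform distribution on $[-1,1]^p$. We write $\|\cdot\|_2$ for the $L_2(\mu)$ norm, $\|\cdot\|_n$ for its empirical version, and $\sigma(u)=\max(u,0)$. For affine functions, $O(\cdot)$ and limits refer to coefficients. Constants $C$ may depend on all fixed quantities, including $p$. A statement holds *w.h.p.* if its probability tends to one, jointly over the data and any posterior draw involved.

## 2 Regression via Sparse Bayesian Networks

We observe
$$Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where $X_i\sim\mu$ and $\xi_i\sim\mathcal N(0,\sigma_\xi^2)$ are all independent and $\sigma_\xi$ is known. The squared Hellinger distance is
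$$d^2(f,f_0)=\int\Big(1-e^{-(f-f_0)^2/(8\sigma_\xi^2)}\Big)d\mu .$$

### 2.1 Networks and prior

A network $f_\theta$ of depth $L$ composes $L$ affine maps, applying $\sigma$ after all but the last. Its hidden widths are $p_1,\dots,p_{L-1}$. Let $\mathcal F(L,\nu)$ be the set of functions computed at depth $L$ with at most $L+\nu$ nonzero weights and biases. Widths and magnitudes are unrestricted in this definition.

We use the prior of [1]. Every hidden layer has width $12pN$, where $\pi(N)\propto\lambda^N/N!$ for $N\ge1$. Given $N$, the sparsity has prior $\pi(s\mid N)\propto e^{-\lambda_ss}$ on its possible values $s\geq0$. The support is uniform among sets of size $s$. Active parameters are independent, with slab $\mathcal U[-B,B]$, $B>1$, or $\mathcal N(0,\sigma_0^2)$.

### 2.2 Variational inference

Put
$$l_n(\theta)=\frac1{2\sigma_\xi^2}\sum_{i=1}^n\big\{(Y_i-f_\theta(X_i))^2-\xi_i^2\big\},\qquad
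\mathcal J(q)=\mathrm{KL}(q\|\pi)+\vartheta\int l_n\,dq ,$$
where $\vartheta\in(0,1]$. For $\vartheta=1$, this is the negative evidence lower bound of [1] up to an additive constant. Smaller $\vartheta$ gives a tempered posterior.

A member of the variational family $\mathcal Q$ fixes $N$, $s$ and the support. Its active coordinates are independent and uniform or Gaussian, according to the slab. This is the part of the family of [1] on which $\mathcal J$ can be finite.

Throughout, $\widehat q$ denotes either a minimizer of $\mathcal J$ over $\mathcal Q$ to within an additive error of $1$, or the exact posterior proportional to $e^{-\vartheta l_n}\pi$. A *draw* is $f=f_\theta$ with $\theta\sim\widehat q$. All statistical results assume the following.

**Condition 2.1.** The quantities $p,\lambda,B,\sigma_0,\sigma_\xi,\vartheta$ are fixed, $L\asymp\log n$, and $aL\log n\le\lambda_s\le n^{o(1)}$ for a fixed $a>0$.

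At this depth, the condition covers the penalties allowed in Section 5 of [1].

## 3 A Teacher Whose Sparsest Students Are Irregular

This section is deterministic, and its asymptotics are as $\epsilon\to0$.

Fix integers $k,r\ge5$ and $p\ge3r+17k$. Split the inputs into blocks $I_0,\dots,I_k$, with $|I_2|=r$ and $|I_j|=5$ for $j\notin\{0,2\}$. Then $|I_0|>2r+12k$. Put $y_j=\sum_{i\in I_j}x_i$ and
$$
\begin{aligned}
\ell_0^\circ&=y_0, & \ell_1^\circ&=y_1,\\
\ell_2^\circ&=y_1+(r-y_2)-\epsilon, & \ell_3^\circ&=y_3+(r-y_2),\\
\ell_4^\circ&=2-y_3-\epsilon y_4, & \ell_j^\circ&=y_{j-1}-\epsilon y_j\quad(5\le j\le k).
\end{aligned}
$$
Together these functions have $s_1=|I_0|+2r+10k-12$ nonzero coefficients.

Next define slopes $m_i^\circ$. They all equal $2$ on $I_0$ and $1$ on $I_k$. They are $(1,\dots,r)$ on $I_2$ and $(1,2,3,-1,-2)$ on each remaining block. With $v_i=\operatorname{sign}(m_i^\circ)$, put
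$$m^\circ(x)=\tfrac12+\sum_i m_i^\circ(x_i-v_i).$$

Consider affine functions $\ell_0,\dots,\ell_k,m$ and numbers $c_0,\dots,c_k,t$, indexed by $\epsilon$. We call this system *admissible* if:

- (a) $\ell_j=\ell_j^\circ+O(\epsilon^2)$ and $m=m^\circ+O(\epsilon^2)$;
- (b) every coefficient that vanishes in $\ell_j^\circ$ also vanishes in $\ell_j$;
- (c) $m=\sum_jc_j\ell_j-t$.

The associated teacher and student are
$$
G=\sum_{j=0}^k\sigma(\ell_j)+\sigma(m),\qquad
\Gamma=\sum_{j=0}^k\sigma(\ell_j)+\sigma\Big(\sum_{j=0}^kc_j\sigma(\ell_j)-t\Big).
$$
At any depth $L\ge4$, the teacher can be computed with $L+s_1+p+k+1\le L+4p$ parameters. The student uses widths $(k+1,2,1,\dots,1)$ and $L+\nu_*$ parameters, where
$$\nu_*=s_1+2k+2 .$$
It thus saves $p-k-1$ parameters.

Let $K=\epsilon^{-(k-3)}$, and define two subsets of the cube:
$$
\begin{aligned}
\mathcal Z&=\{r-y_2<2\epsilon\},\\
\mathcal S&=\{r-y_2\le\epsilon/2,\ \ y_1\le-1,\ \ |y_j-1|\le\tfrac12\text{ for }j=0,3,4,\dots,k-1\}.
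\end{aligned}
$$
Since $\mu(r-y_2\le u)=u^r/(2^rr!)$ for $0\le u\le2$, both have measure of order $\epsilon^r$. The first lemma locates the student's spike.

**Lemma 3.1.** *For an admissible system and all small $\epsilon$, we have $c_j,t=O(K)$. Moreover, $\Gamma=G$ outside $\mathcal Z$, and $\Gamma\ge K\epsilon/3$ on $\mathcal S$.*

A few extra edges would clip the spike. Showing that it is unavoidable therefore requires an exact edge count over all architectures.

**Theorem 3.1.** *There is an admissible system with the following property. Let $\epsilon=\epsilon_n\to0$, let $L_n\ge4$ be arbitrary, and let $F_n\in\mathcal F(L_n,\nu_*)$ satisfy*
$$\mu\big(|F_n-G|>\epsilon^3\big)\to0 .$$
*Then $F_n\ge K\epsilon/3$ on $\mathcal S$ for all large $n$.*

The proof chooses the $O(\epsilon^2)$ perturbations in general position, so that a competitor has no spare neurons. The block $I_0$ is large enough that one of its inputs has a single outgoing edge. The derivative in that input reveals the activation pattern of the second layer, and this identifies the remaining structure.

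## 4 VB Posterior Asymptotics under $L_2$ Norm

Let $\delta_n=L\lambda_s\log n/n=n^{-1+o(1)}$. The next lemma turns a good variational candidate into an edge budget for $\widehat q$.

**Lemma 4.1.** *Let $\nu_0,\nu$ be fixed and $f_0\in\mathcal F(L,\nu_0)$. Suppose some $q^*\in\mathcal Q$ with sparsity at most $L+\nu$ satisfies $\mathcal J(q^*)\le\lambda_s(L+\nu+\frac12)$ w.h.p. Then w.h.p. a draw has at most $L+\nu$ nonzero parameters, satisfies $\|f-f_0\|_n^2\le\delta_n$, and satisfies*
$$\int\min\{(f-f_0)^2,R^2\}\,d\mu\le C\Big(\delta_n+\frac{R^2\log n}{n}\Big)\quad\text{for all }R>0. \tag{1}$$

Let $\mathcal T_n$ be the class of teachers with $\|f_0\|_\infty\le1$ that have depth $L$, width at most $12p$, and at most $L+4p$ nonzero parameters, all in $[-1,1]$. Lemma 4.1 gives an upper bound on this class.

**Theorem 4.1.** *Along any sequence $f_0\in\mathcal T_n$, w.h.p. a draw has $d^2(f,f_0)\le C\delta_n$, and the draw clipped to $[-1,1]$ has squared $L_2$ error at most $C\delta_n$. Under the uniform slab, w.h.p.*
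$$\|f-f_0\|_2^2\le C\Big(\delta_n+\frac{B^{2L}\log n}{n}\Big). \tag{2}$$

Bound (2) allows the network to be as large as its weights permit on a set of probability about $1/n$. Our main result shows that this essentially happens.

Following [1], call $f$ *regular* if $h=f-f_0$ satisfies
$$\int h^2\,1\{h^2\le\gamma_n\|h\|_2^2\}\,d\mu\ge\kappa_0\|h\|_2^2 ,$$
where $\kappa_0>0$ is fixed. We allow any $\gamma_n=o(n/\log n)$, which includes the sequences permitted in [1, Theorem 7.1].

**Theorem 4.2.** *Let $\alpha>0$, $0<\zeta\le\kappa$, and*
$$p\ge250(1+\kappa)\max\{1+\alpha,\,1/a,\,1/\zeta\}.$$
*Suppose the slab is Gaussian, or uniform with $B^L\ge n^\kappa$. There is a sequence $f_0\in\mathcal T_n$, and also a sequence of convex $C^\infty$ functions $f_0$ whose $\alpha$-Hölder norms tend to zero, along each of which a draw w.h.p. is irregular and satisfies*
$$d^2(f,f_0)\le C\delta_n,\qquad \|f-f_0\|_2^2\ge n^{2\kappa-1-\zeta}.$$
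*The $L_2$ lower bound also holds for the average of any fixed number of draws.*

An average of finitely many draws is the predictor used in the experiments of [1].

**Remark.** The theorem remains true for the prespecified structure $(N,s)=(1,L+\nu_*)$, with $\nu_*$ as chosen in its proof. It thus also applies to tempered variational posteriors of the type studied in [14]. Our true functions have small amplitude, which accommodates every $\alpha$ and $a$. If $a>2$, the teachers in $\mathcal T_n$ can instead converge uniformly to a fixed nonzero network.

## 5 Applications

### 5.1 Hölder smooth functions

Corollary 6.2 of [1] gives a nearly minimax Hellinger rate at depth
$$L=8+(\lfloor\log_2n\rfloor+5)(1+\lceil\log_2p\rceil). \tag{3}$$
In large dimension, that result has no uniform $L_2$ counterpart at any rate.

**Corollary 5.1.** *Use depth (3) and either slab, and fix $\alpha,\rho>0$. For every sufficiently large fixed $p$, there is a sequence $f_0$ in the unit $\alpha$-Hölder ball along which a draw satisfies $\|f-f_0\|_2^2\ge n^\rho$ w.h.p.*

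### 5.2 Teacher-student framework

Let $\rho_p$ be the infimum of all $\rho$ such that $\|f-f_0\|_2^2\le n^\rho$ w.h.p. along every sequence $f_0\in\mathcal T_n$.

**Corollary 5.2.** *Use the uniform slab with $B^L=n^{\kappa+o(1)}$, $\kappa>0$. There is $C_0=C_0(\kappa,a)$ such that, for all large $p$,*
$$2\kappa-1-C_0/p\le\rho_p\le2\kappa-1 .$$
*The upper bound holds for every $p$.*

Thus draws are uniformly $L_2$ consistent on $\mathcal T_n$ when $\kappa<1/2$. When $\kappa>1/2$ and $p$ is large, their worst-case error diverges. The squared Hellinger error is at most $n^{-1+o(1)}$ on both sides of this threshold.

## 6 Summary

The restriction to regular networks in [1] cannot be removed uniformly over Hölder balls or sparse teachers in large dimension. The sparsity penalty can prefer an irregular network to every regular one, and exact posterior computation does not help. For our teachers, clipping restores the nearly parametric rate.

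We do not settle whether divergence occurs at a single fixed true function or in small dimension. Our results also concern the global variational optimum, not the approximate algorithm implemented in [1].

## Appendix A: Technical Details

Write $w_{ji}$ and $m_i$ for the slopes of $\ell_j$ and $m$ in $x_i$. Let $\bar\ell_j$ be $\ell_j^\circ$ at $\epsilon=0$.

Every $\bar\ell_j$ has slopes of magnitude at most $1$ and satisfies $\bar\ell_j(v)\ge1$. Also $m^\circ(x)\le\frac12-\|x-v\|_1$ on the cube. Hence
$$\bar\ell_j\ge m^\circ+\tfrac12\quad\text{on }[-1,1]^p. \tag{4}$$

### A.1 Proof of Lemma 3.1

For $i\in I_j$, conditions (b) and (c) give
$$c_jw_{ji}+c_{j+1}w_{j+1,i}=m_i, \tag{5}$$
where the second term is absent if $j\in\{0,k\}$. Apply (5) to one input in each block, first for $j=0$ and then for $j=k,k-1,\dots,1$. Then compare constant terms in (c). We obtain
$$
c_0\to2,\qquad c_j\sim-\epsilon^{-(k-j+1)}\ \ (4\le j\le k),\qquad
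c_1\sim c_3\sim-K,\qquad c_2\sim K,\qquad t\sim-2K. \tag{6}
$$
For later use, note that (6) requires only (c), the slope estimates in (a), convergence of the constant terms, and (5) for one input per block.

Since $K\ge\epsilon^{-2}$, equation (5) on $I_1$ gives $\chi:=-c_1/c_2=1+O(\epsilon^2)$. Therefore
$$\ell_2-\chi\ell_1=r-y_2-\epsilon+O(\epsilon^2). \tag{7}$$
Put $T=\sum_jc_j\sigma(\ell_j)-t$. Using $\sigma(u)=u+\sigma(-u)$,
$$T=m+c_0\sigma(-\ell_0)+c_2\{\sigma(-\ell_2)-\sigma(-\chi\ell_1)\}+\sum_{j\ge3}c_j\sigma(-\ell_j).$$

Outside $\mathcal Z$, (7) gives $\ell_2\ge\chi\ell_1$, so $T\le m+c_0\sigma(-\ell_0)$. There are three cases.

- If $m>0$, all $\ell_j$ are positive by (4), and $T=m$.
- If $m\le0$ and $\ell_0\ge0$, then $T\le0$.
- If $m\le0$ and $\ell_0<0$, then $T\le m^\circ-2y_0+o(1)\le\frac12-2|I_0|+o(1)<0$.

Thus $\sigma(T)=\sigma(m)$ outside $\mathcal Z$.

On $\mathcal S$, the functions $\ell_1,\ell_2$ are negative and all other $\ell_j$ are positive. By (6) and (7),
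$$\Gamma\ge T=m-c_2(\ell_2-\chi\ell_1)\ge(\tfrac12-o(1))K\epsilon .\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

Call a network *reduced* if each hidden unit lies on a path of nonzero weights from an input to the output. A unit is *on* if its preactivation is positive. A *cell* is the set of inputs with a given on/off pattern. The network is affine on each cell.

**Lemma A.1.** *Every nonconstant $F\in\mathcal F(L,\nu)$ has a reduced representation with at most $L+\nu$ nonzero parameters. It satisfies $\sum_l(p_l-1)\le\nu$. It has at most $2^{2\nu+2}$ cells, each defined within the cube by at most $2\nu+2$ affine inequalities.*

*Proof.* Units not reachable from an input are constant. Absorb them into biases, which creates at most one bias per deleted edge. Then delete the units that do not reach the output.

Let $V\ge L-1$ be the number of remaining hidden units. Each of them, and the output, has an incoming weight. So $V+1\le L+\nu$, which gives the width bound. At most $L+\nu-V\le\nu+1$ units have two or more incoming parameters, and $p_1\le\nu+1$.

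Any other hidden unit is on exactly when its parent is on and its incoming weight is positive. The states of at most $2\nu+2$ units therefore determine the pattern. Given the pattern, these states are affine conditions on the input, by induction over layers. $\blacksquare$

**Step 1: choice of the teacher.** Fix one input $i_j\in I_j$ in each block. Take as *free coordinates*:

- all $p+1$ coefficients of $m$;
- the constant terms of $\ell_2,\ell_3,\ell_4$;
- the slopes $w_{j+1,i}$ for $i\in I_j$ and $1\le j<k$;
- the slopes $w_{j,i_j}$ for $0\le j\le k$.

Their number is $D=s_1+k+2$. Let $z^\circ\in\mathbb R^D$ list their values in $\ell_j^\circ$ and $m^\circ$.

Every $z\in z^\circ+\epsilon^2[-1,1]^D$ defines an admissible system, as follows. For $j=0$ and then $j=k,\dots,1$, put $g_i=m_i-c_{j+1}w_{j+1,i}$ on $I_j$, with the convention in (5). Set
$$c_j=g_{i_j}/w_{j,i_j},\qquad w_{ji}=g_i/c_j .$$
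Set the remaining coefficients to zero and define $t$ by (c). Then (b), (c) and (6) hold.

To check (a), note that $w_{ji}/w_{j,i_j}=g_i/g_{i_j}$. This ratio is $1+O(\epsilon^2)$ for $j\in\{0,k\}$, and $1+O(\epsilon^2+|c_{j+1}|^{-1})$ otherwise. For $1\le j\le3$, it is therefore $1+O(\epsilon^2)$. For $4\le j<k$, it is $1+O(\epsilon)$, while $w_{j,i_j}=-\epsilon+O(\epsilon^2)$. So (a) holds.

Now consider all maps $\mathbb R^{D-1}\to\mathbb R^D$ whose components are multilinear polynomials with integer coefficients of magnitude at most $D2^{\nu_*+1}$. There are finitely many. The $D$ components of each are algebraically dependent. Multiplying the resulting relations gives one nonzero polynomial $\Psi$, independent of $\epsilon$ and $L$, that vanishes on all their images.

Let $P(u)=\Psi(z^\circ+\epsilon^2u)$, and let $u^*$ maximize $|P|$ on $[-1,1]^D$. Norms on polynomials of bounded degree are equivalent, so
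$$\sup_{[-2,2]^D}\|\nabla P\|_1\le C|P(u^*)|$$
with $C$ independent of $\epsilon$. We choose the system given by $z=z^\circ+\epsilon^2u^*$. For a constant $c>0$,
$$\Psi(z')\ne0\quad\text{whenever }\|z'-z\|_\infty\le c\epsilon^2. \tag{8}$$

**Step 2: affine pieces of a competitor.** It suffices to show that every subsequence has a further subsequence on which the conclusion eventually holds. We drop the index $n$. Since $F$ converges in measure to a nonconstant function, we may take a reduced representation of it.

Denote its first-layer preactivations by $\ell'_j$. Along a subsequence, $p_1$ is constant and each $\ell'_j$, divided by its coefficient norm, converges to a nonzero affine function. Call the zero set of that function the unit's *limit set*. It is a hyperplane or is empty.

Let $H_j=\{\bar\ell_j=0\}$ for $0\le j\le k$, and $H_*=\{m^\circ=0\}$. These $k+2$ hyperplanes are distinct and meet the open cube. For each $j\in\{0,\dots,k,*\}$, choose a small closed ball $O_j$ in the open cube, centered on $H_j$, such that:

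- $O_j$ misses the other $k+1$ hyperplanes and every limit set different from $H_j$;
- $y_0>0$ on $O_j$ if $j\ne0$, and $y_4>0$ on $O_0$.

Choose closed balls $Q_j^+,Q_j^-\subset O_j$ strictly on the positive and negative sides of $H_j$. Eventually, a first-layer unit changes state between them if and only if its limit set is $H_j$. By (4), $m^\circ<0$ on $O_0,\dots,O_k$, and all $\bar\ell_j>0$ on $O_*$.

On each $Q_j^\pm$, the teacher $G$ is eventually affine. By Lemma A.1, some cell of $F$ contains a subset of that ball, of measure bounded below, on which $|F-G|\le\epsilon^3$. Let $F_j^\pm$ be the affine function of this cell. We call it a *selected piece*.

For affine $h$ we have $\mu(|h|\le u)\le u/|\partial_ih|$. So each selected piece equals the corresponding piece of $G$ up to $O(\epsilon^3)$. In particular,
$$F_j^+-F_j^-=\ell_j+O(\epsilon^3)\quad(0\le j\le k),\qquad F_*^+-F_*^-=m+O(\epsilon^3). \tag{9}$$
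For $i\in I_0$, the slopes satisfy
$$\partial_iF_0^-\to0,\qquad \partial_iF_*^+\to3,\qquad \partial_iF_j^\pm\to1\ \text{ for all other selected pieces}. \tag{10}$$

Finally, the limits of $\nabla F_j^-$ and $\nabla F_j^+$ are linearly independent for every $j$. For $1\le j\le k$, the first is nonzero on $I_0$, where their nonzero difference vanishes. For $j=0$, the same holds with $I_4$ in place of $I_0$. For $j=*$, the first is nonzero but vanishes on $I_k$, where their difference does not.

**Step 3: the widths.** Let the network have $s'$ nonzero parameters and $V$ hidden units. Rescale the units, starting from the last hidden layer, so that one outgoing weight of each is $\pm1$. This leaves $s'-V$ variable parameters.

Suppose $s'-V<D$. Each coefficient of a selected piece is a sum of products along active paths. At most $\prod_lp_l\le2^{\nu_*}$ paths start from a given input or bias, and there are fewer than $D$ biases. Hence the vector $z'$ of free coordinates read from the differences in (9) lies in the image of one of the maps in Step 1. Then $\Psi(z')=0$ and $z'=z+O(\epsilon^3)$, contradicting (8). Consequently
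$$V\le L+\nu_*-D=L+k,\qquad\text{that is,}\qquad\sum_l(p_l-1)\le k+1 .$$

The gradients $\nabla\bar\ell_j$ span the same space as $\nabla y_0,\dots,\nabla y_{k-1}$, and $\nabla m^\circ$ lies outside it. All gradients of $F$ lie in the span of its first-layer weight vectors. So (9) gives $p_1\ge k+1$.

Each later layer uses at least one weight, so the first layer has at most $\nu_*+1<2|I_0|$ weights. By (10), each input in $I_0$ has an outgoing edge. Thus some input $i_*\in I_0$ has exactly one.

If all later layers had width one, this input would have a unique path to the output. Its slope could then take only one nonzero value, contrary to (10). Hence $p_1=k+1$, one later layer has width two, and the rest have width one.

Suppose $p_2=1$. One of the $k+2$ hyperplanes $H_j$ is not a limit set. The pieces $F_j^\pm$ then have the same first-layer pattern, so their gradients are parallel. This contradicts Step 2. The widths are therefore
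$$(k+1,2,1,\dots,1).$$

**Step 4: the first layer.** Every selected piece has nonzero gradient, so all units after the second layer are on in its cell. Let $T_1,T_2$ be the second-layer preactivations. Let $\psi_h\ne0$ be the product of the weights from the $h$th second-layer unit to the output, and write
$$\psi_hT_h=\sum_j\beta_{hj}\sigma(\ell'_j)+b_h,\qquad h=1,2 .$$
A selected piece with second-layer pattern $\tau\in\{0,1\}^2\setminus\{0\}$ equals
$$b(\tau)+\sum_{j\text{ on}}\beta_j(\tau)\ell'_j, \tag{11}$$
where $\beta_j(\tau)=\tau_1\beta_{1j}+\tau_2\beta_{2j}$ and $b(\tau)=b+\tau_1b_1+\tau_2b_2$. The constant $b$ comes from the biases after the second layer.

Give the label $0$ to the unit fed by $i_*$. When it is on, the slope of (11) in $x_{i_*}$ is a linear function $\Lambda(\tau)$. When it is off, that slope is zero. By (10), along a subsequence there are patterns $\tau^0,\tau^1$ with
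$$\Lambda(\tau^0)\to1,\qquad\Lambda(\tau^1)\to3 .$$
By linearity, the value at the third nonzero pattern tends to $4$, $2$ or $-2$.

It follows that $F_*^+$ has pattern $\tau^1$, and every selected piece other than $F_*^+$ and $F_0^-$ has pattern $\tau^0$. It also follows that unit $0$ is on for $F_0^+$ and off for $F_0^-$. Its limit set is therefore $H_0$.

For $1\le j\le k$, the pieces $F_j^\pm$ differ but share the pattern $\tau^0$. So some first-layer unit has limit set $H_j$. Label it $j$. This accounts for all $k+1$ units.

Let $U\subset\{1,\dots,k\}$ index the units that are on at the negative side of their hyperplane. By (9) and (11), for $j\ge1$,
$$\beta_j(\tau^0)\ell'_j=\pm\ell_j+O(\epsilon^3),$$
with the minus sign exactly when $j\in U$. On $Q_*^-$, the units that are on are those outside $U$. Comparing gradients there gives
$$\beta_0(\tau^0)\nabla\ell'_0=\nabla\ell_0+\sum_{j\in U}\nabla\ell_j+O(\epsilon^3).$$
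The direction of $\nabla\ell_0'$ tends to that of $\nabla y_0$, while the sum vanishes on $I_0$. Hence $\sum_{j\in U}\nabla\bar\ell_j=0$. Up to scaling, the only relation among $\nabla\bar\ell_1,\dots,\nabla\bar\ell_k$ is
$$\nabla\bar\ell_1-\nabla\bar\ell_2+\nabla\bar\ell_3+\nabla\bar\ell_4=0 .$$
Its signs are mixed, so $U$ is empty.

Thus every $\beta_j(\tau^0)$ is positive, and we rescale the first-layer units to make it $1$. Now
$$\ell'_j=\ell_j+O(\epsilon^3)\ \ (j\ge1),\qquad\nabla\ell'_0=\nabla\ell_0+O(\epsilon^3),\qquad\ell'_0(0)\to0. \tag{12}$$
Put $c'_j=\beta_j(\tau^1)-1$ and $t'=b(\tau^0)-b(\tau^1)$. Equation (9) at $H_*$ gives
$$m':=\sum_jc'_j\ell'_j-t'=m+O(\epsilon^3). \tag{13}$$

**Step 5: the exact edge count.** By (12), the $s_1$ coefficients that are nonzero in the $\ell_j^\circ$ are also nonzero in the $\ell_j'$. Define:

- $e_1$, the number of additional nonzero first-layer parameters;
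- $e_2$, the number of first-layer units with only one outgoing edge;
- $e_3$, the number of nonzero biases after the first layer.

The total count is $s_1+e_1+2(k+1)-e_2+2+(L-3)+e_3$. It is at most $L+\nu_*$, so
$$e_1-e_2+e_3\le1. \tag{14}$$

Call an input *clean* if it has no additional edge. A clean input satisfies (5) for the primed system.

Suppose unit $j$ has one outgoing edge. Then $\beta_j(\tau^1)\in\{0,1\}$, so $c'_j\in\{-1,0\}$. We claim that $I_j$ has at most one clean input. If $j=0$ or $j=k$, a clean input would force $c'_0\to2$ or $c'_k\sim-1/\epsilon$, which is impossible. If $1\le j<k$, the slopes $w'_{ji}$ and $w'_{j+1,i}$ have limits independent of $i\in I_j$, and the second limit is $\pm1$. Equation (5) then makes $c'_{j+1}$ bounded and forces any two clean inputs to have the same $m_i^\circ$. These values are distinct within the block, which proves the claim.

Every block has at least five inputs, so $e_1\ge4e_2$. By (14), $e_2=0$ and $e_1+e_3\le1$. Every block now has a clean input. Hence (6) applies to the primed system and gives $|t'|\to\infty$.

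So one second-layer bias, say $b_2$, is nonzero. It follows that $e_3=1$, $e_1=0$ and $b=b_1=0$. By (12) and (13), the primed system is admissible.

It remains to identify $F$ on the whole cube. Comparing constant terms on $Q_*^-$ shows that $b(\tau^0)\to0$. Hence $|b(\tau^1)|\to\infty$. As $b(\tau)=\tau_2b_2$, this forces $\tau^0=(1,0)$ and $\tau^1_2=1$. Thus
$$\psi_1T_1=\sum_j\sigma(\ell'_j).$$
This unit is on at some point, so $\psi_1>0$. It is therefore on throughout $Q_*^+$, and $\tau^1=(1,1)$. Consequently
$$\psi_2T_2=\sum_jc'_j\sigma(\ell'_j)-t'.$$
On $Q_*^+$ the right side is $m'>0$, and the unit is on at some point of that ball. So $\psi_2>0$.

The later units have no biases and are on in the selected cells with pattern $(1,0)$. Together with $\psi_1,\psi_2>0$, this shows that all weights after the second layer are positive. Hence, everywhere on the cube,
$$F=\sum_j\sigma(\ell'_j)+\sigma\Big(\sum_jc'_j\sigma(\ell'_j)-t'\Big).$$
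This is the student of an admissible system, and Lemma 3.1 completes the proof. $\blacksquare$

### A.3 Proof of Lemma 4.1

We use the Gibbs variational principle. Among distributions supported on a set $\mathcal A$, the minimum of $\mathcal J$ is $-\log Z(\mathcal A)$, where $Z(\mathcal A)=\int_{\mathcal A}e^{-\vartheta l_n}d\pi$. It is attained by the exact posterior conditioned on $\mathcal A$.

*Sparsity.* Let $S=L+\nu$. Since $\mathbb Ee^{-\vartheta l_n}\le1$, Markov's inequality gives w.h.p.
$$Z(s>S)\le n\,\pi(s>S)\le2ne^{-\lambda_s(S+1)}.$$
As $\lambda_s/\log n\to\infty$, every $q\in\mathcal Q$ with $s>S$ then has $\mathcal J(q)>\mathcal J(q^*)+1$. So the variational posterior has $s\le S$. Also $Z(s\le S)\ge e^{-\mathcal J(q^*)}$, so the exact posterior gives $\{s>S\}$ mass at most $2ne^{-\lambda_s/2}\to0$.

In both cases, the conditional law $\widetilde q$ of $\widehat q$ given $s\le S$ satisfies $\mathcal J(\widetilde q)\le CL\lambda_s$.

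*Empirical error.* Let $h=f-f_0$ with $f\in\mathcal F(L,\nu)$. By Lemma A.1, $h$ has boundedly many affine cells, each defined by boundedly many inequalities. Half-spaces cut the design in $n^{O(1)}$ ways. Given the design, the vectors $(h(X_i))_{i\le n}$ therefore lie in a union of $n^{O(1)}$ subspaces of bounded dimension.

A chi-square tail bound and a union bound show that w.h.p., for all such $h$,
$$\Big|\sum_i\xi_ih(X_i)\Big|\le C\sqrt{n\log n}\,\|h\|_n .$$
Hence $l_n\ge n\|h\|_n^2/(4\sigma_\xi^2)-C\log n$. Since $\mathrm{KL}\ge0$, we obtain $\int\|h\|_n^2\,d\widetilde q\le CL\lambda_s/n$. Markov's inequality gives $\|h\|_n^2\le\delta_n$ w.h.p.

*Truncated error.* Let $\mu_n$ be the empirical measure. For a class of sets with growth function $\mathbb S$, the relative Vapnik–Chervonenkis inequality [15, Theorem 5.1] states that, with probability at least $1-\delta$, every set $E$ in the class satisfies
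$$\mu(E)-\mu_n(E)\le2\sqrt{\mu(E)\,\frac{\log\mathbb S(2n)+\log(4/\delta)}{n}} .$$
The sets $\{h^2>u\}$ are Boolean combinations of boundedly many half-spaces, so their growth function is polynomial. Taking $\delta=1/n$ gives
$$\mu(h^2>u)\le2\mu_n(h^2>u)+C\log n/n$$
for all $h$ and $u$. Integration over $0<u<R^2$ yields (1). $\blacksquare$

### A.4 Proof of Theorem 4.1

We first record three estimates. Let $q^*\in\mathcal Q$ have $N=1$, sparsity $s$, bounded centers $\theta^*$, and coordinate scales $u_1,\dots,u_s\le1$. A scale is a half-width or a standard deviation, and uniform coordinates must be supported in $[-B,B]$.

There are $O(L)$ possible parameters, and hence $e^{O(L)}$ supports. So
$$\mathrm{KL}(q^*\|\pi)\le\lambda_ss+\sum_{j=1}^s\log(1/u_j)+O(L). \tag{15}$$

Let $\Delta_l$ be the $\ell_1$ distance between $\theta$ and $\theta^*$ in layer $l$. Changing one layer at a time gives
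$$\|f_\theta-f_{\theta^*}\|_\infty\le\sum_l\Delta_l\prod_{l'\ne l}\big(1+\|\theta^*_{l'}\|_1+\Delta_{l'}\big). \tag{16}$$

Finally, put $W=n\int\|f_\theta-f_0\|_n^2\,dq^*$. Given the design, $\int l_n\,dq^*$ is Gaussian with mean $W/(2\sigma_\xi^2)$ and variance at most $W/\sigma_\xi^2$. Thus
$$W\le1\text{ w.h.p.}\quad\Longrightarrow\quad\int l_n\,dq^*\le\log n\text{ w.h.p.} \tag{17}$$

Now center $q^*$ at the teacher, with all scales $n^{-C_1}$. By (16) and independence across layers, $W\le C^Ln^{1-2C_1}$. This is at most $1$ for a large constant $C_1$. Equations (15) and (17) give w.h.p.
$$\mathcal J(q^*)\le\lambda_s(L+4p)+O(L\log n)\le\lambda_s(L+\nu)$$
for a fixed $\nu\ge4p$. So Lemma 4.1 applies. The Hellinger and clipped bounds follow from (1) with $R=2$.

Under the uniform slab, let the draw have $t_l$ nonzero parameters in layer $l$. If every $t_l\ge1$, then
$$\|f\|_\infty\le\prod_l(Bt_l)\le2^\nu B^L .$$
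Otherwise $f$ is constant, and w.h.p. $|f|\le1+\|f-f_0\|_n\le2$. Taking $R=2^\nu B^L+3$ in (1) proves (2). $\blacksquare$

### A.5 Proof of Theorem 4.2

*Parameters.* Let $M=\max\{1+\alpha,1/a,1/\zeta\}$, and set
$$\eta=\frac1{\lceil12M\rceil},\qquad r=1+\frac1\eta,\qquad k=\Big\lfloor\frac{\kappa+1/2}{\eta}\Big\rfloor-2,\qquad\epsilon=n^{-\eta},\qquad A=n^{-1/2}\epsilon^{-4}.$$
Then $r,k\ge5$ and $3r+17k\le250(1+\kappa)M\le p$. Moreover,
$$n^{\kappa-2\eta}\le AK\le n^{\kappa-\eta},\qquad\mu(\mathcal S)\asymp\mu(\mathcal Z)\asymp n^{-1-\eta}. \tag{18}$$

Take the system of Theorem 3.1, and let $f_0=AG$. After rescaling the first layer by a constant, $f_0\in\mathcal T_n$ for large $n$. By (18), w.h.p. no design point lies in $\mathcal Z$. In that case $A\Gamma=f_0$ at every design point.

*A variational candidate.* By Lemma 3.1, for a large constant $C_2$, the third layer of the student can output $\Gamma/(C_2K)$ with all parameters of the first three layers in $[-1,1]$. Give each of the remaining $L-3$ weights the value
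$$\omega=(C_2AK)^{1/(L-3)},\qquad 1\le\omega=O(1).$$
Center $q^*$ at this network. Use scale $n^{-\kappa-1}$ in the first three layers and $\epsilon^5$ afterwards. This is allowed under the uniform slab, because for large $n$
$$(\omega+\epsilon^5)^{L-3}\le2C_2n^{\kappa-\eta}\le B^{L-3}.$$

The third-layer output is nonnegative. The later layers therefore multiply it by $\omega^{L-3}\Xi$, where $\Xi$ is a product of independent factors, each within $\epsilon^5$ of $1$ in $L_2(q^*)$. Hence
$$\|\Xi-1\|_{L_2(q^*)}\le(1+\epsilon^5)^L-1=O(L\epsilon^5).$$
Apply (16) to the first three layers. When the design avoids $\mathcal Z$,
$$W\le Cn\big(n^{-2}+A^2L^2\epsilon^{10}\big)=C\big(n^{-1}+L^2\epsilon^2\big)\to0 .$$
Since $5\eta\le5a/12$, equations (15) and (17) give w.h.p.
$$\mathcal J(q^*)\le\lambda_s(L+\nu_*)+5\eta L\log n+O(\log n)\le\lambda_s(L+\nu_*+\tfrac12).$$
By Lemma 4.1, w.h.p. a draw lies in $\mathcal F(L,\nu_*)$ and satisfies (1). This gives the Hellinger bound.

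*The spike.* Taking $R=A\epsilon^3$ in (1) yields
$$\mu\big(|f/A-G|>\epsilon^3\big)\le C\big(n\delta_n\epsilon^2+\log n/n\big)\le\epsilon .$$
For large $n$, every $F\in\mathcal F(L,\nu_*)$ with $\mu(|F-G|>\epsilon^3)\le\epsilon$ is at least $K\epsilon/3$ on $\mathcal S$. Otherwise a sequence of exceptions would contradict Theorem 3.1.

Thus w.h.p. $f\ge AK\epsilon/3$ on $\mathcal S$. By a union bound, the same holds for the average of a fixed number of draws. Since $f_0=O(A)$ and $K\epsilon\to\infty$, (18) gives
$$\|f-f_0\|_2^2\ge(AK\epsilon/4)^2\mu(\mathcal S)\ge C^{-1}n^{2\kappa-1-7\eta}\ge n^{2\kappa-1-\zeta}. \tag{19}$$

If $f$ were regular, (1) with $R^2=\gamma_n\|f-f_0\|_2^2$ would give
$$(\kappa_0-o(1))\|f-f_0\|_2^2\le C\delta_n .$$
This contradicts (19), because $\zeta\le\kappa$.

*Smooth true functions.* The formula for $G$ defines a convex function on $\mathbb R^p$ with bounded Lipschitz constant. Let $\widetilde f_0$ be the convolution of $AG$ with a smooth, compactly supported probability kernel at scale $\epsilon^5$. It is convex and $C^\infty$.

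Its derivatives of order $j\ge1$ are $O(A\epsilon^{-5(j-1)})$. Using the derivatives up to order $\lfloor\alpha\rfloor+1$, its $\alpha$-Hölder norm on the cube is
$$O(A\epsilon^{-5\alpha})=O\big(n^{-1/2+(4+5\alpha)\eta}\big)=o(1).$$
Also $\|\widetilde f_0-f_0\|_\infty=O(A\epsilon^5)=o(n^{-1/2})$. The KL divergence between the two data laws therefore tends to zero, and so does their total variation distance.

The procedure depends only on the data, so the statements above also hold w.h.p. under $\widetilde f_0$. Replacing $f_0$ by $\widetilde f_0$ changes only the constant in (1), and it preserves (19). All the conclusions follow for $\widetilde f_0$. $\blacksquare$

*The Remark.* Conditioning the prior on $(N,s)=(1,L+\nu_*)$ lowers $\mathcal J(q^*)$ and makes the sparsity step of Lemma 4.1 unnecessary. The rest of the proof is unchanged.

If $a>2$, take $A$ to be a small constant, put $k=\lfloor\kappa/\eta\rfloor+2$, and use scale $1/n$ for the last $L-3$ weights. Then (18) still holds and $W=O(L^2/n)$. These weights cost $L\log n+O(\log n)<\lambda_s/2$. The same proof applies to the teachers $AG$, which now converge uniformly to a nonzero limit.

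### A.6 Proofs of Corollaries 5.1 and 5.2

For Corollary 5.1, take $\kappa=1+\rho/2$ and $\zeta=1$ in Theorem 4.2. Depth (3) gives $B^L\ge n^{(\log_2B)(\log_2p)}$, which is at least $n^\kappa$ when $p$ is large.

For Corollary 5.2, the upper bound is (2). For the lower bound, put $\zeta=250(1+\kappa)/p$. When $p$ is large, $\zeta\le\min\{1/2,a,\kappa/2\}$. Theorem 4.2 then applies with $\alpha=1$ and with $\kappa-\zeta$ in place of $\kappa$. It gives $\rho_p\ge2\kappa-1-3\zeta$. $\blacksquare$
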